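\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,tikz}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\coin}{\operatorname{coin}}
\newcommand{\choice}{\operatorname{choice}}
\newcounter{Asm}
\newtheorem{assumption}[Asm]{Assumption}

\title{The Stochastic Extension of Dijkstra's Algorithm:\\ A combinatorial obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Guillot and Stauffer used the primal-dual method to extend Dijkstra's algorithm to stochastic shortest paths, and they left its complexity open. In this paper, we show that it is exponential for a structural reason. We give acyclic support graphs with $7(k+1)$ states on which it performs at least $2^k$ iterations \emph{for every choice of the transition probabilities}, provided that (i) three given actions have positive cost and the others have cost zero, and (ii) one of these costs reaches a threshold determined by the other two and by two of the probabilities. We also show that (a) these graphs yield cost-risk curves with at least $2^k$ vertices, with no condition on the probabilities, (b) for fixed $C\ge1$ and $\delta\in(0,\frac12]$, related graphs with $n$ states require $2^{\Omega(n)}$ iterations whenever all costs lie in $[1,C]$ and all nonzero probabilities are at least $\delta$, (c) with at most $r\ge2$ random actions, each having two outcomes, and $n\ge7r$ states, the worst-case number of iterations is $n\,2^{\Theta(r)}$, and (d) no support graph is hard for all cost vectors.
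\end{abstract}

\section{Introduction}

In the Stochastic Shortest Path problem (SSP), an agent has to reach a target at minimum expected cost, using actions whose outcome may be random. When no outcome is random and the costs are nonnegative, Dijkstra's algorithm solves the problem with at most one iteration per state. Guillot and Stauffer \cite{GS} gave an extension of this algorithm to the SSP. They proved that it terminates and raised the question of its complexity.

Formally, an instance has states $0,1,\dots,n$, where $0$ is the \emph{target}. Each state $i\ne0$ has its own finite set of actions $\A(i)$. An action $a$ has a cost $c(a)\ge0$ and leads to state $j$ with probability $p(j|a)$. The \emph{support graph} records which actions belong to which state and which probabilities are nonzero. We assume that it contains a path from every state to $0$. Let $J$ be the action-state incidence matrix and let $P=(p(j|a))$, both without a column for the target. The vector $V^*$ of optimal expected costs maximizes $\one^Ty$ over the dual polyhedron \cite[Section 4.1]{GS}
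\[
D:=\{y\in\R^n:\ (J-P)\,y\le c\}.
\]
An action is \emph{tight} at $y$ if its inequality holds with equality. The \emph{primal-dual algorithm} \cite[Section 4.3]{GS} starts from $y=0$. With $\bar\A$ the set of actions that are tight at $y$, it solves
\begin{equation}\tag{DRP}
\max\{\one^Td:\ (J_{\bar\A}-P_{\bar\A})\,d\le0,\ d\le\one\}.
\end{equation}
This amounts to maximizing the probability of reaching the target with tight actions, a problem known as MAXPROB. If the optimum is zero, the algorithm stops. Otherwise it moves from $y$ along an optimal $d$ as far as $D$ permits. We call such a move an \emph{iteration}.

We ask whether the support graph can force many iterations without any tuning of the probabilities. This matters because probabilities are usually estimates. A bad example that needs specific values leaves open the possibility that the algorithm is fast after a perturbation, or on all nearly deterministic instances.

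\subsection*{Literature review}

The view of Dijkstra's algorithm as a primal-dual method is classical \cite{PS}, and Cogill \cite{Cog} studied the method for discounted Markov Decision Processes (MDPs). Other extensions of Dijkstra's algorithm appear in \cite{MG,Vla}; we do not analyze them. We will see that the primal-dual algorithm traces the solution of a parametric linear program. The parameter is the penalty for giving up in the model of Kolobov, Mausam and Weld \cite{KMW}.

Parametric linear programs can have exponentially many breakpoints \cite{Mur}, even with two variables per inequality \cite{GHOT}. For deterministic shortest paths the maximum is $n^{\Theta(\log n)}$ \cite{Gus,Car}, and the lower bound carries over to Pareto curves of MDPs \cite{EKVY}. Recursions that combine minima with sums give exponentially many breakpoints: see Allamigeon, Benchimol, Gaubert and Joswig \cite{ABGJ} and Hrube\v s and Yehudayoff \cite{HY}. Kaul and V\'egh \cite{KV} recently turned the recursion of \cite{ABGJ} into an MDP with exponential straight line complexity, which is an obstruction to interior point methods. We borrow from these works the idea of doubling the number of crossings by comparing a minimum with an average. Their constructions rely on carefully chosen coefficients, and in view of them an exponential example with tuned numbers is to be expected. Our contribution is a doubling step that works for all coefficients.

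The closest work on lower bounds that resist perturbation is by Christ and Yannakakis \cite{CY}. They proved that Howard's policy iteration can need $2^{\Omega(n^{1/3})}$ iterations under all perturbations of radius $1/n$ of the nonzero data. They also proved that simple policy iteration is exponential on the graph of Melekopoglou and Condon \cite{MC} for all probabilities in $(0,1)$. A similar observation holds for Bland's rule on the Klee--Minty cube \cite{BBHK}. These last two results exploit a pivot rule that follows a fixed order of the indices. The primal-dual algorithm has no such order, since each of its steps is decided by a numerical ratio test. It belongs to the family of parametric methods, for which Spielman and Teng \cite{ST} obtained a polynomial bound when all coefficients, including the zeros, receive Gaussian noise.

In Section \ref{sec:path} we describe the path of the algorithm. In Section \ref{sec:main} we construct support graphs on which this path is exponentially long for all probabilities, when only three actions have a cost and one of these costs is large enough. The bound applies to every dual path from $0$ along which no state loses its last tight action. In Section \ref{sec:ext} we extend the bound on the algorithm to arbitrary costs in a fixed positive range, with probabilities bounded away from zero. We then give an upper bound in terms of the number of random actions, and we show that some condition on the costs is necessary.

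\subsection{Notations and definitions}

We write $p(a)\cdot y:=\sum_jp(j|a)y_j$, with the convention $y_0=0$. The inequality of $a\in\A(i)$ then reads $y_i\le c(a)+p(a)\cdot y$. A state $j$, possibly the target, is a \emph{successor} of $a$ if $p(j|a)>0$. An action is \emph{deterministic} if it has one successor and \emph{random} otherwise. A \emph{coin} is an action with exactly two successors.

We write $i=\choice(j,j')$ when state $i$ has two deterministic actions, leading to $j$ and to $j'$. We write $i=\coin(j,j')$ when the only action of $i$ is a coin with successors $j$ and $j'$. The \emph{bias} of this coin is the probability of $j$, a number in $(0,1)$. Different coins may have different biases.

A \emph{piece} of a continuous piecewise affine function of one variable, scalar or vector valued, is a maximal interval on which it is affine. A \emph{breakpoint} is a common endpoint of two pieces.

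\section{The path of the algorithm}\label{sec:path}

For $t\ge0$, let $D_t:=\{y\in D: y\le t\one\}$. This polyhedron contains $0$. Like $D$, it is closed under componentwise maximum, because $p(a)\cdot y$ is nondecreasing in $y$. A maximizer of $\one^Ty$ is therefore a greatest element (compare \cite{CV}). The greatest element of $D$ is $V^*$, and we denote that of $D_t$ by $Y(t)$.

Each $Y_i(t)$ is the value of a linear program whose right hand side is affine in $t$. Hence $Y_i$ is continuous, concave and piecewise affine, with finitely many pieces. It is nondecreasing, $Y_i(0)=0$ and $Y_i(t)\le t$, so its slopes lie in $[0,1]$. For large $t$ we have $Y(t)=V^*$. The next lemma is proved in Appendix \ref{app:path}.

\begin{lemma}\label{lem:path}
At $y=Y(t)$, the unique optimal solution of (DRP) is the right derivative $Y'(t)$. The primal-dual algorithm follows the curve $Y$ and performs exactly one iteration for each bounded piece of $Y$.
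\end{lemma}

In particular, the number of iterations does not depend on the method used for MAXPROB. We will bound it from below by counting sign changes.

\begin{lemma}\label{lem:sign}
If $Y_i-Y_j$ takes nonzero values of alternating signs at points $t_0<\dots<t_N$, then the algorithm performs at least $N$ iterations.
\end{lemma}
\begin{proof}
In each interval $(t_{l-1},t_l)$, choose a point that is not a breakpoint of $Y$ and where the slope of $Y_i-Y_j$ has the sign of its increment over the interval. These slopes are nonzero and alternate in sign. So the $N$ points lie in distinct pieces of $Y$, and none lies in the unbounded piece, where $Y$ is constant. \qed
\end{proof}

In Dijkstra's algorithm, a node that has acquired a tight arc keeps one until the end. This suggests a wider class of methods. We call a polygonal path in $D$ from $0$ to $V^*$ \emph{conservative} if every state that has a tight action at some point of the path also has one, possibly different, at all later points. Directions and step lengths are otherwise unrestricted.

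\section{Existence of a support graph that is hard for all probabilities}\label{sec:main}

The support graph $G_k$ consists of a base and $k$ layers. The base has seven states. Three of them have the following deterministic actions:
\begin{itemize}
\item state $z$ has one action $h$, which leads to $0$;
\item state $b$ has an action leading to $z$ and an action $f$ leading to $0$;
\item state $w_0$ has an action leading to $z$ and an action $g$ leading to $b$.
\end{itemize}
The other four are
\[
u_0=\coin(z,0),\quad e=\choice(u_0,b),\quad e'=\coin(u_0,e),\quad \ell_0=\choice(e',w_0).
\]
For $j=1,\dots,k$, layer $j$ has the seven states (see Fig.~\ref{fig:layer})
\[
\begin{array}{lll}
\tilde u_j=\coin(u_{j-1},\ell_{j-1}),\quad& \tilde w_j=\coin(w_{j-1},\ell_{j-1}),\quad&\\[2pt]
v_j=\coin(\tilde u_j,\tilde w_j),& v'_j=\choice(\tilde u_j,\tilde w_j),&\\[2pt]
u_j=\choice(u_{j-1},w_{j-1}),\quad& w_j=\coin(v_j,\ell_{j-1}),& \ell_j=\choice(v'_j,w_j).
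\end{array}
\]
Thus $G_k$ has $7(k+1)$ states besides the target, and $4k+2$ coins. Every action leads to the target or to states listed earlier. So $G_k$ is acyclic, and each MAXPROB subproblem can be solved in one pass.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth,
 ch/.style={draw,circle,minimum size=7mm,inner sep=0pt},
 co/.style={draw,rectangle,fill=black!15,minimum size=6mm}]
\node (u) at (0,2.6) {$u_{j-1}$};
\node (w) at (0,1.4) {$w_{j-1}$};
\node (l) at (0,-0.8) {$\ell_{j-1}$};
\node[co] (tu) at (2.5,1.1) {$\tilde u_j$};
\node[co] (tw) at (2.5,0) {$\tilde w_j$};
\node[ch] (vp) at (5,1.1) {$v'_j$};
\node[co] (v) at (5,0) {$v_j$};
\node[ch] (u2) at (7.5,2.6) {$u_j$};
\node[ch] (l2) at (7.5,1.1) {$\ell_j$};
\node[co] (w2) at (7.5,-0.8) {$w_j$};
\foreach \x/\y in {tu/u,tu/l,tw/w,tw/l,v/tu,v/tw,vp/tu,vp/tw,u2/u,u2/w,w2/v,w2/l,l2/vp,l2/w2}
 \draw[->] (\x) -- (\y);
\end{tikzpicture}
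\caption{One layer of $G_k$. Circles are choices, squares are coins, and arrows point to successors.}\label{fig:layer}
\end{figure}

\begin{assumption}\label{as:1}
The costs $\beta:=c(f)$, $\gamma:=c(g)$ and $H:=c(h)$ are positive, all other costs are zero, and the biases $p$ of $u_0$ and $q$ of $e'$ satisfy
\[
q\,(pH-\beta)\ \ge\ \gamma .
\]
\end{assumption}

Whatever the probabilities and the positive costs $\beta$ and $\gamma$, the inequality holds for $H$ large enough. It involves neither $k$ nor any of the $4k$ coins in the layers.

\begin{theorem}\label{th:main}
On every instance with support graph $G_k$ that satisfies Assumption \ref{as:1}, the primal-dual algorithm performs at least $2^k$ iterations. Moreover, every conservative path has at least $2^k$ segments.
\end{theorem}

For example, the costs $\beta=\gamma=1$ and $H=6$ work as soon as $p,q\ge\frac12$. All biases may be equal to $\frac12$. They may also be arbitrarily close to $1$, although the deterministic instance in the limit needs at most $n$ iterations.

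The proof uses three lemmas. The first one computes $Y$. For $t\in\R$, set $F_z(t):=t$ and define, in the order in which the states were listed,
\[
F_i(t):=\min_{a\in\A(i)}\ \bigl(c(a)+p(a)\cdot F(t)\bigr)\qquad(i\ne z).
\]
These functions are concave and do not depend on $H$.

\begin{lemma}\label{lem:F}
Suppose that every state other than $z$ has an action of cost zero. Then $Y(t)=F(t)$ for $0\le t\le H$, and $V^*=F(H)$. If $y\in D$ and every state other than $z$ has a tight action at $y$, then $y=F(y_z)$. The same holds if we append to $G_k$ further states that have an action of cost zero and only earlier successors.
\end{lemma}
\begin{proof}
By induction along the list, every $y\in D$ with $y_z\le t$ satisfies $y\le F(t)$. Equality holds if $y_z=t$ and all other states have a tight action. For $t\ge0$, the actions of cost zero give $F(t)\le t\one$, again by induction. So for $0\le t\le H$ the vector $F(t)$ lies in $D_t$ and is its greatest element. Finally, every $y\in D$ has $y_z\le H$, so $F(H)$ is the greatest element of $D$. \qed
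\end{proof}

Let $U_j,W_j,L_j$ be the functions $F_{u_j},F_{w_j},F_{\ell_j}$. We will show that $U_j$ and $W_j$ stay above $L_j$ and touch it in turn, but never at the same time. Such contacts are exact equalities, and they are what survives an arbitrary choice of the biases.

Precisely, for $\eta>0$, we say that a triple $(U,W,L)$ of continuous functions is \emph{$(N,\eta)$-alternating} if
\begin{enumerate}
\item[(i)] $L\le\min(U,W)$ and $\max(U,W)-L\ge\eta$ on $[\beta,H]$, and
\item[(ii)] there are points $t_0<\dots<t_N$ in $[\beta,H]$ with $L(t_l)=U(t_l)$ for even $l$ and $L(t_l)=W(t_l)$ for odd $l$.
\end{enumerate}
In that case $U-W\le-\eta$ at the even points and $U-W\ge\eta$ at the odd points. From now on, $\delta>0$ is any number such that all biases of the instance lie in $[\delta,1-\delta]$.

\begin{lemma}\label{lem:base}
Under Assumption \ref{as:1}, the triple $(U_0,W_0,L_0)$ is $(1,\frac\delta2\min(\beta,\gamma))$-alternating.
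\end{lemma}
\begin{proof}
Write $X:=F_{e'}$. For $t\ge0$ the definitions give
\[
U_0=pt,\quad W_0=\min(t,\beta+\gamma),\quad X=U_0-(1-q)\max(U_0-\beta,0),\quad L_0=\min(X,W_0).
\]
In particular $L_0\le\min(U_0,W_0)$. At $t=\beta$ we have $X=U_0=p\beta<W_0$, so $L_0=U_0$. The assumption implies $H>pH>\beta$. At $t=H$ it gives $X=\beta+q(pH-\beta)\ge\beta+\gamma\ge W_0$, so $L_0=W_0$.

It remains to bound $\Delta:=\max(U_0,W_0)-L_0$. We always have
\[
\Delta\ge W_0-U_0\qquad\text{and}\qquad \Delta\ge U_0-X\ge\delta\,(U_0-\beta).
\]
If $\beta\le t\le\beta+\gamma$, the first inequality gives $\Delta\ge(1-p)t\ge\delta\beta$. If $t\ge\beta+\gamma$, we add $\delta$ times the first inequality to the second and obtain $(1+\delta)\Delta\ge\delta(W_0-\beta)=\delta\gamma$. \qed
\end{proof}

The last lemma is the doubling step. Appendix \ref{app:ex} works it out on an example.

\begin{lemma}\label{lem:double}
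Suppose that the actions of layer $j$ have cost zero. If $(U_{j-1},W_{j-1},L_{j-1})$ is $(N,\eta)$-alternating, then $(U_j,W_j,L_j)$ is $(2N,\delta^4\eta)$-alternating.
\end{lemma}
\begin{proof}
We work on $[\beta,H]$. Put $L:=L_{j-1}$, $A:=U_{j-1}-L$ and $B:=W_{j-1}-L$. Then $A,B\ge0$ and $\max(A,B)\ge\eta$. Let $p_1,p_2,p_3,p_4$ be the biases of $\tilde u_j,\tilde w_j,v_j,w_j$, and define
\[
\mu:=\min(A,B),\qquad \nu:=\min(p_1A,\,p_2B),\qquad \rho:=p_4\bigl(p_3p_1A+(1-p_3)p_2B\bigr).
\]
Subtracting $L$ commutes with minima and with averages. Hence
\[
U_j=L+\mu,\qquad W_j=L+\rho,\qquad L_j=L+\min(\nu,\rho).
\]
We also have $\nu\le(1-\delta)\mu$ and $\rho\ge\delta^3\eta$.

We first check (i). Clearly $L_j\le W_j$, and
\[
U_j-L_j\ \ge\ \mu-\nu\ \ge\ \delta\mu\ \ge\ 0,\qquad
W_j-L_j\ \ge\ \rho-\nu\ \ge\ \delta^3\eta-(1-\delta)\mu .
\]
When we average these two bounds with weights $1-\delta$ and $\delta$, the terms in $\mu$ cancel. Therefore $\max(U_j,W_j)-L_j\ge\delta^4\eta$.

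We now check (ii). Let $t_0<\dots<t_N$ be the points of the previous triple. At each of them, whatever its parity, $\mu=\nu=0$ and so $L_j=U_j$. The continuous function $p_1A-p_2B$ is negative at the even points and positive at the odd points. It thus vanishes at some $t'_l\in(t_{l-1},t_l)$, for each $l=1,\dots,N$. At $t'_l$ we have $\rho=p_4\nu\le\nu$, and so $L_j=W_j$. The points $t_0<t'_1<t_1<\dots<t'_N<t_N$ are as required. \qed
\end{proof}

\begin{proof}[of Theorem \ref{th:main}]
By Lemmas \ref{lem:base} and \ref{lem:double},
\begin{equation}\label{eq:alt}
(U_k,W_k,L_k)\text{ is $(2^k,\eta_k)$-alternating, where }\eta_k:=\tfrac12\,\delta^{4k+1}\min(\beta,\gamma).
\end{equation}
By Lemma \ref{lem:F}, $Y$ equals $F$ on $[0,H]$ and is constant afterwards. Lemma \ref{lem:sign}, applied to $u_k$ and $w_k$, gives at least $2^k$ iterations. Equivalently, $F$ has at least $2^k$ pieces on $[0,H]$.

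Now consider a conservative path. At $y=0$, every state other than $z$ has a tight action. By Lemma \ref{lem:F}, every point $y$ of the path then satisfies $y=F(y_z)$. Along one segment, $y_z$ therefore ranges over an interval on which $F$ is affine. These intervals cover $[0,H]$, so there are at least $2^k$ of them. \qed
\end{proof}

If we regard $H$ as a parameter, we obtain a polyhedral statement with no numerical hypothesis. Append a state $s=\coin(u_k,w_k)$ to $G_k$ and consider the flux polytope $P_s:=\{x\ge0:(J-P)^Tx=e_s\}$ of \cite{GS}. Here $e_s$ is the unit vector of $s$, and $x(a)$ is the expected number of uses of $a$ when starting from $s$. If $z$ is viewed as a dead end and $f,g$ have unit cost, then $x(f)+x(g)$ is the expected cost and $x(h)$ is the risk of failure.

\begin{corollary}
For every choice of the biases, the image of $P_s$ under $x\mapsto(x(f)+x(g),\,x(h))$ has at least $2^k$ Pareto-minimal vertices.
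\end{corollary}
\begin{proof}
Take $\beta=\gamma=1$, and cost zero outside $f,g,h$. For $t>0$, linear programming duality and Lemma \ref{lem:F} with $H=t$ give
\[
F_s(t)=\min\{x(f)+x(g)+t\,x(h):\ x\in P_s\}.
\]
Applying (\ref{eq:alt}) with $H$ large, and arguing as in Lemma \ref{lem:sign}, we see that $U_k-W_k$ has at least $2^k$ pieces on $(0,\infty)$. The function $F_s$ is a positive combination of the concave functions $U_k$ and $W_k$, so it inherits all their breakpoints. Distinct pieces of $F_s$ come from distinct vertices of the image. Each of these vertices minimizes a positive combination of the two coordinates. \qed
\end{proof}

\section{Extensions and limits}\label{sec:ext}

Theorem \ref{th:main} uses actions of cost zero, a linear number of coins, and a condition on the costs. We examine these three features in turn.

\subsection{Positive costs}

Costs equal to zero can be avoided if the probabilities are bounded away from zero. The costs can then be chosen freely in a prescribed range.

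\begin{theorem}\label{th:pos}
Let $\delta\in(0,\frac12]$, $C\ge1$ and $k\ge1$. There is a support graph with $O_\delta(k+\log C)$ states, at most two actions per state and at most two successors per action, on which the primal-dual algorithm performs at least $2^k$ iterations whenever all costs lie in $[1,C]$ and all nonzero transition probabilities are at least $\delta$.
\end{theorem}
\begin{proof}
We produce three large costs by a standard device (gadgets with the same purpose are used in \cite{CY}). A \emph{timer} of length $\lambda$ with exit $o$ consists of new states $s_j=\coin(s_{j+1},s_1)$ for $j=1,\dots,\lambda$, where $s_{\lambda+1}:=o$. Let $\tau_j$ be the expected cost of reaching $o$ from $s_j$. A run from $s_1$ visits every $s_j$, so $\tau_j\le\tau_1$. The expected number of visits to $s_1$ is the inverse of the product of the biases, and each round started at $s_1$ costs between $1$ and $C\lambda$. Hence
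\begin{equation}\label{eq:timer}
(1-\delta)^{-\lambda}\ \le\ \tau_1\ \le\ C\lambda\,\delta^{-\lambda}.
\end{equation}
We redirect each of the actions $f,g,h$ of $G_k$ to the first state of its own timer, whose exit is the former successor of the action. The timers of $f$ and $g$ have length $\lambda$, and that of $h$ has length $\lambda'$. These are the least integers with
\[
(1-\delta)^{-\lambda}>14(k+1)\,C\,\delta^{-4k-1},\qquad (1-\delta)^{-\lambda'}\ge2\Lambda\,\delta^{-2},
\]
where $\Lambda:=C+C\lambda\delta^{-\lambda}$. Both lengths are $O_\delta(k+\log C)$.

Fix costs and probabilities as in the statement, and let $Y$ be the curve of this instance. Let $\hat Y$ be the curve of the instance on $G_k$ with the same data, except that each $a\in\{f,g,h\}$ costs $c(a)+\tau_1$, with $\tau_1$ taken from its timer. We claim that $Y$ and $\hat Y$ agree on the states of $G_k$.

Iterating the inequalities of a timer gives $y_{s_1}\le\tau_1+y_o$. So the restriction of $Y(t)$ is feasible for the second instance, and it is at most $\hat Y(t)$. Conversely, let $y:=\hat Y(t)$. For $a\in\{f,g,h\}$, leading from $i$ to $o$ in $G_k$, put
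\[
\theta:=\max\bigl(0,\,(y_i-y_o-c(a))/\tau_1\bigr)\in[0,1],\qquad y_{s_j}:=y_o+\theta\tau_j .
\]
The inequality of $a$ holds by the choice of $\theta$. For the action $a'$ of $s_j$ we have $y_{s_j}-p(a')\cdot y=\theta c(a')\le c(a')$. Also $y_{s_j}\le\max(y_o,y_i)\le t$. So the extended vector is at most $Y(t)$, which proves the claim.

Let $\beta,\gamma,H$ be the increased costs of $f,g,h$. By (\ref{eq:timer}), $\beta,\gamma\le\Lambda$ and $H\ge2\Lambda\delta^{-2}$. Hence $q(pH-\beta)\ge(2-\delta)\Lambda\ge\gamma$. Setting all other costs of $G_k$ to zero thus gives an instance that satisfies Assumption \ref{as:1}; let $F$ refer to it. For $0\le t\le H$ we have
\[
F(t)\ \le\ \hat Y(t)\ \le\ F(t)+7(k+1)C\,\one .
\]
The first inequality holds because lowering costs shrinks $D_t$. The second follows by induction along the list of states: we have $\hat Y_z(t)\le t$, and each further state adds at most $C$ to the error. By (\ref{eq:timer}) and the choice of $\lambda$, the number $\eta_k$ in (\ref{eq:alt}) exceeds $7(k+1)C$. So $Y_{u_k}-Y_{w_k}$ has the sign of $U_k-W_k$ at the $2^k+1$ points given by (\ref{eq:alt}), and Lemma \ref{lem:sign} applies. \qed
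\end{proof}

These graphs have cycles, and their optimal values are exponentially large. The theorem covers the minimization of the expected number of steps with fair coins. Since scaling the costs does not change the number of iterations, it also covers all perturbations of that instance of any fixed radius below $\frac12$, in the model of \cite{CY}. The bound $2^{\Omega(n)}$ holds for each such perturbation, and therefore on average under any distribution on them.

\subsection{Few random actions}

The number of coins is a familiar parameter for stochastic games \cite{IM}. We show that it measures how much of Dijkstra's bound survives. For $r=0$, the first bound below is exactly $n$.

\begin{theorem}\label{th:few}
Consider an instance with $c\ge0$ and $r$ random actions, which together have $\kappa$ successors other than the target. The primal-dual algorithm performs at most
\[
\bigl(n(r+1)+1\bigr)\binom{\kappa+r+1}{r+1}-1
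\]
iterations. If all random actions are coins, this is $O(n\,7^r)$. Conversely, for all $r\ge2$ and $n\ge7r$, some instance with $n$ states, at most $r$ coins and no other random action requires at least $\frac15\,n\,2^{r/4}$ iterations.
\end{theorem}
\begin{proof}
For the upper bound we may assume $c>0$. Indeed, the curves for the costs $c+\varepsilon\one$ converge pointwise to $Y$ as $\varepsilon\downarrow0$. By concavity, their right derivatives converge to $Y'$ at interior points of the pieces of $Y$. Distinct pieces have distinct slope vectors, so for small $\varepsilon$ the perturbed curve has at least as many pieces as $Y$.

Let $a_1,\dots,a_r$ be the random actions, and let $K$ be the set of their successors other than $0$. Put $Q_0(t):=0$, $Q_{r+1}(t):=t$, and $Q_j(t):=c(a_j)+p(a_j)\cdot Y(t)$ for $1\le j\le r$. Let $\omega(i,j)\in[0,\infty]$ be the distance, using deterministic actions only, from $i$ to the state of $a_j$, or to the target if $j=0$. Put $\omega(i,r+1):=0$. We claim that
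\begin{equation}\label{eq:trop}
Y_i(t)=\min_{0\le j\le r+1}\ \bigl(\omega(i,j)+Q_j(t)\bigr).
\end{equation}
Call the right hand side $y_i$. Adding inequalities along paths gives $Y(t)\le y$. The vector $y$ is at most $t\one$, and it satisfies the inequalities of the deterministic actions by the triangle inequality. If $a_j\in\A(i)$, then $y_i\le Q_j(t)\le c(a_j)+p(a_j)\cdot y$. So $y\in D_t$, and (\ref{eq:trop}) follows.

For $i\in K$, let $\sigma_t(i)$ be the least index attaining the minimum in (\ref{eq:trop}). We count the maps $\sigma_t$ as one counts the cells of a tropical hyperplane arrangement \cite{DS}. Suppose that $\sigma_t$ and $\sigma_{t'}$ take each value equally often. Sum (\ref{eq:trop}) over $K$ and compare the two maps at time $t$. The terms $Q_j(t)$ cancel, which leaves
\[
\sum_{i\in K}\omega(i,\sigma_t(i))\ \le\ \sum_{i\in K}\omega(i,\sigma_{t'}(i)).
\]
By symmetry, equality holds. So each map attains all the minima at both times, and the rule of the least index gives $\sigma_t=\sigma_{t'}$. Hence at most $M:=\binom{\kappa+r+1}{r+1}$ maps occur.

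Fix a map $\sigma$ that occurs. Whenever $\sigma_t=\sigma$, the restriction $Y_K(t)$ solves a linear system $y=\phi(t)+Ry$. Here $\phi$ is affine and $R$ is substochastic, and both depend only on $\sigma$. If $I-R$ were singular, then $R$ would have a closed class. A state $i$ of this class with the least $Y_i(t)$ would satisfy $Y_i(t)\ge c(a_{\sigma(i)})+Y_i(t)$, which contradicts $c>0$. So $Y_K(t)=(I-R)^{-1}\phi(t)$.

Each piece of $Y_K$ thus agrees with one of at most $M$ affine functions. By concavity, distinct pieces agree with distinct functions. On a piece of $Y_K$ all the $Q_j$ are affine, so by (\ref{eq:trop}) each $Y_i$ has at most $r+1$ breakpoints inside it. Therefore $Y$ has at most $M(n(r+1)+1)$ pieces, one of which is unbounded. For coins we have $\kappa\le2r$ and $M\le3\binom{3r}{r}\le3\,(27/4)^r$.

For the lower bound, let $k:=\lfloor(r-2)/4\rfloor$ and take an instance on $G_k$ that satisfies Assumption \ref{as:1}. It has at most $r$ coins and at most $7r/2\le n/2$ states. Append new states until there are $n$. Each new state $i$ has a deterministic action of cost zero to $u_k$ and one of cost $\varepsilon_i$ to $w_k$, where the $\varepsilon_i\in(0,\eta_k)$ are distinct. By Lemma \ref{lem:F}, $Y_i=\min(U_k,W_k+\varepsilon_i)$ on $[0,H]$.

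By (\ref{eq:alt}), $U_k-W_k-\varepsilon_i$ changes sign in each of $2^k$ disjoint open intervals. Its first zero in such an interval is a breakpoint of $Y$. Indeed, if $U_k$ and $W_k$ are both affine near this zero, then their slopes differ and $Y_i$ has a breakpoint there. Different states give different zeros. So $Y$ has at least $\frac n2\,2^k\ge\frac15\,n\,2^{r/4}$ breakpoints, and as many bounded pieces. \qed
\end{proof}

\subsection{Arbitrary costs}

One could ask for a support graph that is hard for all costs as well, or at least for all costs with a prescribed set of zeros. No such graph exists, even when the probabilities are fixed in advance. So Theorems \ref{th:main} and \ref{th:pos} both need some restriction on the size of the costs. The proof is in Appendix \ref{app:easy}.

\begin{proposition}\label{prop:easy}
Fix a support graph with a path from every state to the target, transition probabilities on it, and a set $Z$ of actions. There is a cost vector $c\ge0$ that vanishes exactly on $Z$ and for which the primal-dual algorithm performs at most $n$ iterations.
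\end{proposition}

In Assumption \ref{as:1}, the threshold for $H$ depends on two biases. We do not know whether, on other support graphs, a single cost vector can force exponentially many iterations for all probabilities at once.

\begin{thebibliography}{99}
\bibitem{ABGJ} X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Appl. Algebra Geom.}, 2(1), 2018.
\bibitem{BBHK} E. Bach, A. E. Black, S. Huiberts, and S. Kafer. Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613.
\bibitem{Car} P. J. Carstensen. \emph{The complexity of some problems in parametric linear and combinatorial programming}. PhD thesis, University of Michigan, 1983.
\bibitem{CY} M. Christ and M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. In \emph{STOC}, 2023. arXiv:2212.00083.
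\bibitem{Cog} R. Cogill. An analysis of primal-dual algorithms for discounted Markov decision processes. In \emph{European Control Conference}, 2015.
\bibitem{CV} R. W. Cottle and A. F. Veinott. Polyhedral sets having a least element. \emph{Math. Program.}, 3, 1972.
\bibitem{DS} M. Develin and B. Sturmfels. Tropical convexity. \emph{Doc. Math.}, 9, 2004.
\bibitem{EKVY} K. Etessami, M. Kwiatkowska, M. Y. Vardi, and M. Yannakakis. Multi-objective model checking of Markov decision processes. \emph{Log. Methods Comput. Sci.}, 4(4), 2008.
\bibitem{GHOT} B. G\"artner, C. Helbling, Y. Ota, and T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495.
\bibitem{GS} M. Guillot and G. Stauffer. The stochastic shortest path problem: a polyhedral combinatorics perspective. arXiv:1702.03186, 2017.
\bibitem{Gus} D. Gusfield. \emph{Sensitivity analysis for combinatorial optimization}. PhD thesis, University of California, Berkeley, 1980.
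\bibitem{HY} P. Hrube\v s and A. Yehudayoff. Shadows of Newton polytopes. In \emph{CCC}, LIPIcs 200, 9:1--9:23, 2021.
\bibitem{IM} R. Ibsen-Jensen and P. B. Miltersen. Solving simple stochastic games with few coin toss positions. arXiv:1112.5255.
\bibitem{KV} M. Kaul and L. A. V\'egh. Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.
\bibitem{KMW} A. Kolobov, Mausam, and D. S. Weld. A theory of goal-oriented MDPs with dead ends. In \emph{UAI}, 2012.
\bibitem{MG} H. B. McMahan and G. J. Gordon. Fast exact planning in Markov decision processes. In \emph{ICAPS}, 2005.
\bibitem{MC} M. Melekopoglou and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. \emph{ORSA J. Comput.}, 6(2), 1994.
\bibitem{Mur} K. G. Murty. Computational complexity of parametric linear programming. \emph{Math. Program.}, 19:213--219, 1980.
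\bibitem{PS} C. H. Papadimitriou and K. Steiglitz. \emph{Combinatorial Optimization: Algorithms and Complexity}. Prentice-Hall, 1982.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51(3), 2004.
\bibitem{Vla} A. Vladimirsky. Label-setting methods for multimode stochastic shortest path problems on graphs. arXiv:0707.0335.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{An example}\label{app:ex}

Take fair coins, $\beta=\gamma=1$ and $H=6$. For $2\le t\le6$, put $\xi:=(t-2)/4$. The base gives $U_0-L_0=\xi$ and $W_0-L_0=1-\xi$. In the first layer, $\mu=\min(\xi,1-\xi)$, $\nu=\mu/2$ and $\rho=\frac18$. Hence $L_1$ touches $U_1$ at $t=2$ and $t=6$, and it touches $W_1$ at $t=4$. The functions $U_1$ and $W_1$ cross at $t=\frac52$ and $t=\frac{11}2$, where both exceed $L_1$ by $\frac1{16}$. The second layer therefore has alternating contacts at $t=2,\frac52,4,\frac{11}2,6$.

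\subsection{Proof of Lemma \ref{lem:path}}\label{app:path}

\begin{proof}
Let $d:=Y'(t)$, so that $0\le d\le\one$. For small $\varepsilon>0$, the point $Y(t)+\varepsilon d=Y(t+\varepsilon)$ satisfies the inequalities that are tight at $Y(t)$. So $d$ is feasible for (DRP). Let $d'$ be any feasible solution of (DRP). For small $\varepsilon>0$ we have $Y(t)+\varepsilon d'\in D_{t+\varepsilon}$. Hence $Y(t)+\varepsilon d'\le Y(t+\varepsilon)$, that is, $d'\le d$. So $d$ is the unique optimal solution. This part of the proof does not use the existence of paths to the target.

If $d=0$, the algorithm stops. Since $Y$ is concave and nondecreasing, this happens exactly when $t$ lies in the unbounded piece. Otherwise, concavity gives
\[
Y(t+\varepsilon)\ \le\ Y(t)+\varepsilon d\ \le\ (t+\varepsilon)\one\qquad\text{for all }\varepsilon\ge0 .
\]
So $Y(t)+\varepsilon d$ lies in $D$ if and only if it equals $Y(t+\varepsilon)$. The longest feasible step therefore ends at the next breakpoint of $Y$. As the algorithm starts at $Y(0)=0$, the lemma follows by induction. \qed
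\end{proof}

\subsection{Proof of Proposition \ref{prop:easy}}\label{app:easy}

\begin{proof}
We start with the actions of $Z$ only, at cost zero, and we insert other actions one at a time. The curve $Y$ always refers to the actions present so far. It is well defined because of the bound $y\le t\one$.

Let $S(t):=\{i:Y'_i(t)=1\}$. By concavity, $S(t)$ shrinks as $t$ grows, and $Y_i$ is the identity on $[0,t]$ for $i\in S(t)$. If $S(t)=\emptyset$, then $Y'(t)=0$. Otherwise a multiple of $Y'(t)$ would be a better solution of (DRP), which contradicts the first part of Lemma \ref{lem:path}.

After $j$ insertions, we maintain a time $t_j$ such that $Y$ has at most $j$ breakpoints in $(0,t_j]$, $|S(t_j)|\le n-j$, and no inserted action belongs to a state of $S(t_j)$. Initially $t_0:=0$.

Suppose that $S:=S(t_j)$ is not empty. Choose $t_{j+1}>t_j$ such that $Y$ is affine on $[t_j,t_{j+1}]$. Since the full support graph has a path from $S$ to the target, some action $a$ of a state $i\in S$ has a successor outside $S$. On $[0,t_{j+1}]$, consider
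\[
\psi(t):=Y_i(t)-p(a)\cdot Y(t)=t-p(a)\cdot Y(t).
\]
This function vanishes at $0$, is nondecreasing, and is strictly increasing on $[t_j,t_{j+1}]$. So $\psi(t_{j+1})>0$, which shows that $a\notin Z$. The action $a$ has not been inserted either, because $i\in S$.

We insert $a$ with cost $\psi(t_{j+1})$. The old curve satisfies the new inequality on $[0,t_{j+1}]$, so $Y$ is unchanged there. At $t_{j+1}$ the action $a$ is tight. By concavity, the new curve satisfies
\[
Y'_i(t_{j+1})\ \le\ p(a)\cdot Y'(t_{j+1})\ \le\ p(a)\cdot Y'(t_j)\ <\ 1 .
\]
Hence $S(t_{j+1})\subseteq S\setminus\{i\}$, and the invariant is preserved.

For some $j\le n$ we reach $S(t_j)=\emptyset$. Then $Y$ is constant from $t_j$ on, it has at most $n$ bounded pieces, and $0\le Y\le t_j\one$. We give every remaining action the cost $t_j+1$. This leaves $Y$ unchanged, and Lemma \ref{lem:path} concludes the proof. \qed
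\end{proof}

\end{document}
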